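# Subset Sums Determine, up to a Polynomial, the Shortest Piecewise Linear Formula for the Projectors over the Epigraphs of the Weighted ℓ₁ and ℓ∞ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known closed form of the metric projector over the epigraph of a weighted ℓ₁ or ℓ∞ norm sorts its input and then branches. We ask how long an exact formula must be if it uses only sums, multiplication by real constants, maxima, minima and absolute values. Let $N$ be the number of distinct subset sums of the $n$ squared weights. For every positive real weight vector, the shortest formula for the last component of the ℓ∞ projector has between $c\sqrt N/(n^2\log N)$ and $2n^2N$ occurrences of variables. Both projectors therefore have formulas of polynomial length exactly when $N$ is polynomially bounded. For weights outside an algebraic hypersurface we find the exact minimum, $(n+2)2^{n-1}$. The main tool is a lower bound on the additive dimension of the reciprocals of a Hilbert cube, valid for arbitrary complex generators.

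**Key words:** *metric projector, weighted ℓ₁/ℓ∞ norm, piecewise linear formula, subset sums, additive dimension*

**Mathematics Subject Classification:** *90C25, 68Q17, 11B30*

## 1 Introduction

Let $w\in\mathbb R^n_{++}$ and $W=\operatorname{diag}(w)$. The metric projectors over the mutually dual cones
$$\mathcal K_1^w=\{(x,t):\|Wx\|_1\le t\},\qquad \mathcal K_\infty^w=\{(x,t):\|W^{-1}x\|_\infty\le t\}$$
are basic steps in methods for weighted ℓ₁/ℓ∞ optimization. Ding, Sun and Toh [7] treated unit weights. Wang [17] gave a closed form for general weights. Liu, Han, Wang and Chen [14] rederived it and computed the directional derivative and the B-subdifferential. In these results the weights change little, and one sort evaluates the projector for any $w$.

That closed form is a procedure: it selects an index set $S$ from the input and divides by $1+\sum_{i\in S}w_i^2$. Since the projector is continuous and piecewise linear, it can also be written as a single expression in sums, constant multiples and maxima [2]. We ask **for which weights such an expression can be short**.

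Exact representations of this kind have been studied mainly through ReLU networks. Hertrich and Sering [13] constructed small networks for maximum flows and asked whether some piecewise linear function computable in strongly polynomial time needs large ones. Known lower bounds use the number of linear pieces [2], restrict the parameters to special fractions [3], or use extension complexity for monotone and input-convex networks [12]. Extension complexity does not help here, since the epigraph of the function we study is a projection of a polyhedron with $3n+2$ inequalities. In proof complexity, Alekseev [1] obtained an exponential bit-size bound from the primes dividing the integers $1+\sum_i 2^{i-1}z_i$, $z_i\in\{0,1\}$. That idea applies to particular integer weights. The difficulty in our question is to handle *every* real weight vector, with arbitrary real constants in the formula.

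Let $N=N(w)$ be the number of distinct sums $\sum_{i\in S}w_i^2$, so that $n+1\le N\le 2^n$. Let $L(w)$ be the least number of occurrences of variables in an expression for the last component of $\Pi_{\mathcal K_\infty^w}$. We obtain three groups of results.

First, for every $w\in\mathbb R^n_{++}$,
$$\frac{c\sqrt N}{n^2\log N}\le L(w)\le 2n^2N$$
(Theorem 4.5). For example, the weights $w_i=i$ admit a formula of length $O(n^5)$, whereas $w_i=1/i$ requires length $2^{\Omega(n/\log n)}$. For generic weights we determine $L(w)$ exactly (Theorem 4.6).

Second, the lower bound comes from a result of sum–product type (Theorem 4.1). If the reciprocals of a Hilbert cube with $n$ nonzero complex generators and $N$ nonzero elements are signed subset sums of $s$ numbers, then $s\ge c\sqrt N/(n^2\log N)$. Counting gives only $s\ge\log_3N$. Our bound does not depend on the size, algebraic degree or height of the generators.

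Third, we deduce a size–depth bound for ReLU networks with real parameters (Corollary 4.7). For algebraic weights we also determine, up to a polynomial, the cost of straight-line programs whose algebraic multipliers are charged by height (Theorem 4.8).

The closest earlier work on the second result concerns additive dimension [15], prime factors of sums [8, 11], and integer Hilbert cubes in arithmetic sets [5, 6]. We know of no earlier bound that gives a power of $N$ in this generality. Our proof borrows the pair counting of Gallagher's larger sieve [10], a regularized energy summed over all places as in Favre and Rivera-Letelier [9], and the standard argument that sets of very small doubling come from subgroups (see [16]). The author also recalls a 2026 announcement of a polynomial bound in the problem of [8] by a related positivity argument, but cannot supply a reference.

Section 2 defines expressions and recalls heights. Section 3 gives explicit formulas for the projectors. Section 4 proves the lower bounds, and Section 5 lists what remains open.

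**Notation.** We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $p(S)=\sum_{i\in S}p_i$. The set $\{p(S):S\subseteq I\}$ is denoted by $\mathcal S(I)$. Except in Section 4.1, $p_i=w_i^2$. A *signed subset sum* of $\theta_1,\dots,\theta_s$ is a number $\sum_j\varepsilon_j\theta_j$ with $\varepsilon_j\in\{0,\pm1\}$. The letters $c$ and $C$ denote positive absolute constants, and logarithms are natural.

## 2 Preliminaries

An *expression* is built from the variables $x_1,\dots,x_n,t$ and real constants by the operations
$$f+g,\qquad af\ \ (a\in\mathbb R),\qquad \max\{f,g\},\qquad \min\{f,g\},\qquad |f|.$$
Its *length* is the number of occurrences of variables. A subexpression used twice is counted twice.

**Lemma 2.1.** Suppose that a variable $\xi$ occurs $s$ times in an expression $f$. Then there are $\theta_1,\dots,\theta_s\in\mathbb R$ such that, on every nonempty open set where $f$ is affine, $\partial f/\partial\xi$ is a signed subset sum of $\theta_1,\dots,\theta_s$.

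*Proof.* Define a finite set $\mathcal A(f)$ of affine functions recursively. For a variable or a constant, it consists of that function. For the five operations it is, respectively,
$$\mathcal A(f)+\mathcal A(g),\quad a\mathcal A(f),\quad \mathcal A(f)\cup\mathcal A(g),\quad \mathcal A(f)\cup\mathcal A(g),\quad \mathcal A(f)\cup(-\mathcal A(f)).$$
At every point, $f$ agrees with some member of $\mathcal A(f)$. Finitely many proper affine subspaces cannot cover an open set, so every affine piece of $f$ belongs to $\mathcal A(f)$. Let $\theta_j$ be the product of the multipliers $a$ applied to subexpressions that contain the $j$-th occurrence of $\xi$. By induction, the coefficient of $\xi$ in each member of $\mathcal A(f)$ is a signed subset sum of the $\theta_j$. □

We use the following facts about a number field $F$; see [4, Chapter 1]. For each place $v$, let $|\cdot|_v$ extend the usual or the $q$-adic absolute value on $\mathbb Q$, and put $d_v=[F_v:\mathbb Q_v]/[F:\mathbb Q]$. Set $\iota_v=1$ for infinite places and $\iota_v=0$ for finite ones. The $d_v$ sum to $1$ over the infinite places, and also over the places above each prime $q$. The *product formula* states that
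$$\sum_vd_v\log|u|_v=0\qquad(u\in F\setminus\{0\}).$$
The *height* of a nonzero vector is $h(u_0,\dots,u_r)=\sum_vd_v\log\max_i|u_i|_v$. It is nonnegative, independent of $F$, and invariant under scaling. For coprime integers $a,b$ we have $h(1,a/b)=\log\max\{|a|,|b|\}$.

We also use Mertens' estimate $\sum_{q^j\le z}q^{-j}\log q=\log z+O(1)$, where the sum runs over prime powers.

## 3 Formulas for the Projections over $\mathcal K_1^w$ and $\mathcal K_\infty^w$

Put $z_i=|x_i|/w_i$, and let $\vartheta=\vartheta(x,t)$ be the unique zero of the strictly decreasing function
$$\varphi(\tau)=t-\tau+\sum_{i=1}^np_i(z_i-\tau)_+ .$$
The following restates [14, Proposition 3.2 and (2.1)].

**Proposition 3.1.** We have $\Pi_{\mathcal K_\infty^w}(x,t)=(\bar x,\bar t)$, where
$$\bar t=\max\{\vartheta,0\},\qquad \bar x_i=\max\{-w_i\bar t,\min\{x_i,w_i\bar t\}\}.$$
Moreover, $\Pi_{\mathcal K_1^w}(x,t)=(x,t)+\Pi_{\mathcal K_\infty^w}(-x,-t)$.

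By definition, $L(w)$ is the least length of an expression for $\bar t$. Every component of either projector then has an expression of length at most $2L(w)+2$. The last component of $\Pi_{\mathcal K_1^w}$ needs length at least $L(w)-1$. It therefore suffices to study $\bar t$.

**Proposition 3.2.** For all $(x,t)$,
$$\vartheta=\max_{S\subseteq[n]}\frac{t+\sum_{i\in S}w_i|x_i|}{1+p(S)}, \tag{3.1}$$
$$\vartheta=\max_{\sigma\in\mathcal S([n])}\ \min_{j\in[n]}\ \frac{t+\sigma z_j+\sum_{i\ne j}p_i(z_i-z_j)_+}{1+\sigma}. \tag{3.2}$$
Consequently, $L(w)\le\min\{(n+2)2^{n-1},\,2n^2N\}$.

*Proof.* Since $\varphi(\tau)=\max_S\{t+\sum_{i\in S}p_iz_i-(1+p(S))\tau\}$, we have $\varphi(\tau)\le0$ exactly when $\tau$ is at least the right side of (3.1). This proves (3.1).

For $\sigma\in\mathcal S([n])$, let $G_\sigma(\tau)=\sigma\tau+\sum_ip_i(z_i-\tau)_+$. This convex piecewise linear function has extreme slopes $\sigma-p([n])\le0$ and $\sigma\ge0$, so it attains its minimum at some $z_j$. The inner minimum in (3.2) is thus at most $(t+G_\sigma(\vartheta))/(1+\sigma)=\vartheta$.

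Conversely, let $S$ attain the maximum in (3.1) and put $\sigma=p(S)$. Then $G_\sigma(\tau)\ge\sum_{i\in S}p_iz_i$ for every $\tau$, so the inner minimum is at least $\vartheta$. This proves (3.2).

Formula (3.1) has length $2^n+n2^{n-1}$. Each of the $nN$ fractions in (3.2) has length $2n$. □

The lower bounds use the last rows of the Jacobians found in [14, Theorem 4.2].

**Lemma 3.3.** For each $S\subseteq[n]$ there is a nonempty open set on which
$$\bar t=\frac{t+\sum_{i\in S}w_ix_i}{1+p(S)}.$$

*Proof.* Take $x_i=2w_i$ for $i\in S$, $x_i=0$ for $i\notin S$, and $t=1-p(S)$. Then $\vartheta=1$. By continuity, near this point we have $\vartheta>0$, $x_i>w_i\vartheta$ for $i\in S$, and $|x_i|<w_i\vartheta$ for $i\notin S$. Solving $\varphi(\vartheta)=0$ gives the claim. □

## 4 Lower Bounds for the Projector over $\mathcal K_\infty^w$

### 4.1 Reciprocals of subset sums

In this subsection $n\ge1$, and $p_0,p_1,\dots,p_n$ are nonzero complex numbers. We consider the Hilbert cube
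$$H=p_0+\mathcal S([n]),\qquad N=|H|,$$
and assume that $0\notin H$. Adding a generator strictly enlarges the set of subset sums and at most doubles its size. In particular, $N\ge n+1$.

**Theorem 4.1.** If every $1/y$ with $y\in H$ is a signed subset sum of the same $s$ complex numbers, then
$$s\ge\frac{c\sqrt N}{n^2\log N}.$$

We first suppose that the $p_i$ lie in a number field $F$. Put
$$\delta_v=\min\{|u|_v:u\in H\cup\{p_1\}\},\qquad E=c_0-\sum_vd_v\log\delta_v,$$
where $c_0\in(0,2)$ is the absolute constant defined in (4.1) below. Thus $E-c_0$ is the height of the vector of reciprocals of $H\cup\{p_1\}$. When the $p_i$ are coprime integers, it is the logarithm of the least common multiple of $H\cup\{p_1\}$, minus the logarithm of its least absolute value.

**Proposition 4.2.** If $p_0,\dots,p_n\in F$ and $h=h(p_0,\dots,p_n)$, then

(a) $\sqrt N\le Cn^2E$;

(b) $h\le Cn^2E/\sqrt N+C\log N$.

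The hypothesis of Theorem 4.1 will give $E\le s(h+5\log N)$. For small $s$, part (b) then forces $h$, and hence $E$, to be small, which contradicts (a). To prove the proposition, we show that a small $E$ makes the two halves of the cube almost invariant under all generators. We then show that such invariance is rare.

**An energy distance.** Fix a place $v$ and $\rho>0$.

- For finite $v$, work in the group $F_v$ with $\mathbb B=\{\xi:|\xi|_v\le\rho\}$.
- For infinite $v$, embed $F$ in $\mathbb C$ according to $v$, and work in $\mathbb C$ with $\mathbb B=\{\xi:|\xi|\le\rho/2\}$.

Normalize Haar measure so that $\mathbb B$ has measure $1$. For a nonempty finite set $Y\subset F$, let $f_Y$ be the average of the indicator functions of $y+\mathbb B$ over $y\in Y$. Norms and inner products below are those of $L^2$, and their dependence on $(v,\rho)$ is suppressed. Put $k(u)=\langle f_{\{0\}},f_{\{u\}}\rangle\in[0,1]$. Then $\langle f_Y,f_Z\rangle$ is the average of $k(y-z)$ over $Y\times Z$.

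For $\rho<|u|_v$ we have $k(u)=0$. For $\rho\ge|u|_v$ we have $k(u)=1$ at a finite place. At an infinite place, $k(u)$ depends only on $r=|u|_v/\rho$, and $1-k(u)\le4r/\pi$. Hence there is an absolute constant $c_0\in(0,2)$ such that
$$\int_{|u|_v}^\infty(1-k(u))\frac{d\rho}\rho=c_0\iota_v\qquad(u\ne0). \tag{4.1}$$
It follows that, for $u\ne0$ and $\delta>0$,
$$\int_\delta^\infty(1-k(u))\frac{d\rho}\rho\ge\log\frac{|u|_v}\delta+c_0\iota_v,\qquad\text{with equality if }\delta\le|u|_v. \tag{4.2}$$

For a nonnegative function $g(v,\rho)$, define
$$\mathcal I[g]=\sum_vd_v\int_{\delta_v}^\infty g(v,\rho)\frac{d\rho}\rho .$$
Let $\Lambda(u)=\mathcal I[1-k(u)]$. This is finite, because $\delta_v=|u|_v=1$ for all but finitely many $v$ when $u\ne0$. By (4.2) and the product formula,
$$\Lambda(0)=0,\qquad\Lambda(u)\ge E\ \ (u\ne0),\qquad\Lambda(u)=E\ \ (u\in H).$$

The quantity $D(Y,Z)=\mathcal I[\|f_Y-f_Z\|^2]^{1/2}$ satisfies the triangle inequality and is invariant under common translations. Expanding the square gives
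$$D(Y,Z)^2=2\operatorname*{avg}_{Y\times Z}\Lambda(y-z)-\operatorname*{avg}_{Y\times Y}\Lambda(y-y')-\operatorname*{avg}_{Z\times Z}\Lambda(z-z').$$
Therefore
$$Y-Z\subseteq H\quad\Longrightarrow\quad D(Y,Z)^2\le E\Big(\frac1{|Y|}+\frac1{|Z|}\Big). \tag{4.3}$$

Let $X$ be the set of signed subset sums of $p_1,\dots,p_n$, and put
$$\kappa_Y=\|f_Y\|^2,\qquad\gamma_Y=\sum_{i=1}^n\|f_Y-f_{Y+p_i}\|^2 .$$
If $u=\sum_{i=1}^na_ip_i$ with integers $|a_i|\le r$, then the triangle and Cauchy–Schwarz inequalities give
$$\|f_Y-f_{Y+u}\|^2\le r^2n\,\gamma_Y. \tag{4.4}$$

**Lemma 4.3.** There are sets $A,B\subset F$ with $A-B=H$ such that each $Y\in\{A,B\}$ satisfies
$$Y-Y\subseteq X,\qquad|Y|\le N,\qquad\mathcal I[\gamma_Y]\le60nE/\sqrt N .$$

*Proof.* Let $m=\sqrt{N/2}$. Let $I$ be the shortest initial segment of $[n]$, possibly empty, with $|\mathcal S(I)|\ge m$, and let $J=[n]\setminus I$. Then $|\mathcal S(I)|<2m$, so $|\mathcal S(J)|\ge N/(2m)=m$. Put $A=p_0+\mathcal S(I)$ and $B=-\mathcal S(J)$. Only the last inequality of the lemma needs proof.

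For $i\in J$, the set $B'=-\mathcal S(J\setminus\{i\})$ has at least $m/2$ elements. Both $A-B'$ and $(A+p_i)-B'$ lie in $H$. By (4.3),
$$D(A,A+p_i)\le2\sqrt{3E/m}.$$
For $i\in I$, compare $B$ and $B-p_i$ with $p_0+\mathcal S(I\setminus\{i\})$ in the same way. This gives $D(B,B+p_i)\le2\sqrt{3E/m}$.

Finally, $D(A+p_i,B+p_i)=D(A,B)\le\sqrt{2E/m}$ by (4.3). Thus, for both choices of $Y$ and every $i$,
$$D(Y,Y+p_i)^2\le(2\sqrt3+2\sqrt2)^2E/m\le60E/\sqrt N .$$
Summing over $i$ completes the proof. □

Put $R_v=\sum_{i=1}^n|p_i|_v$ and $\Delta_v=\max_{1\le i\le n}|p_i|_v$. Note that $\delta_v\le\Delta_v\le R_v$.

**Lemma 4.4.** Let $Y\in\{A,B\}$.

(i) Let $v$ be infinite. If $\rho\le2R_v$, then $\kappa_Y\le13n\gamma_Y$. If $\rho\ge R_v$, then $\kappa_Y\ge1/9$.

(ii) Let $v$ lie above the prime $q$, and suppose that $q^{-j}\Delta_v\le\rho<q^{1-j}\Delta_v$ with $j\ge1$. Then either $\kappa_Y\le9n\gamma_Y$, or both $q^j\le2N$ and $\kappa_Y\le2q^{-j}$.

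*Proof.* (i) One of $\sum_{i\ge1}|\operatorname{Re}p_i|$ and $\sum_{i\ge1}|\operatorname{Im}p_i|$ is at least $R_v/2$. By symmetry we may suppose that it is the first, which we call $\omega$. Choose $u=\sum_{i\ge1}\pm5p_i$ with $\operatorname{Re}u=5\omega$.

For $\rho\le2R_v$, the support of $f_Y$ lies in a vertical strip of width $\omega+\rho\le5\omega$. Thus $f_Y$ and $f_{Y+u}$ are orthogonal, and (4.4) gives $2\kappa_Y\le25n\gamma_Y$.

For $\rho\ge R_v$, the support lies in a disc of radius $3\rho/2$, which has measure $9$. Since $f_Y$ has integral $1$, we get $\kappa_Y\ge1/9$.

(ii) Regard $f_Y$ as a probability vector on the discrete group $\Gamma=F_v/\mathbb B$. Its support $P$ satisfies $1/\kappa_Y\le|P|\le N$. Let $\bar X$ be the image of $X$ in $\Gamma$, so that $P-P\subseteq\bar X$. The function
$$\psi(u)=\sum_{\xi\in\Gamma}f_Y(\xi)f_Y(\xi-u)$$
is nonnegative and has sum $1$ over $\Gamma$.

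Suppose that $\kappa_Y>9n\gamma_Y$. By (4.4), $\psi(u)\ge\kappa_Y-\frac92n\gamma_Y>\kappa_Y/2$ for every $u\in\bar X+\bar X+\bar X$. Hence
$$|\bar X+\bar X+\bar X|<2/\kappa_Y\le2|P|. \tag{4.5}$$
Fix $a\in P$ and $u\in\bar X+\bar X$. The sets $P-a$ and $P-a+u$ both lie in $\bar X+\bar X+\bar X$, so they meet by (4.5). Thus $u\in P-P\subseteq\bar X$, and $\bar X$ is a subgroup.

This subgroup contains the class of a generator $p_i$ with $|p_i|_v=\Delta_v$, and that class has order $q^j$. So (4.5) gives $q^j<2/\kappa_Y\le2N$. □

*Proof of Proposition 4.2.* (a) Integrate Lemma 4.4(i) over $R_v\le\rho\le2R_v$, and sum over the infinite places with weights $d_v$. By Lemma 4.3,
$$\frac{\log2}9\le13n\,\mathcal I[\gamma_A]\le\frac{780n^2E}{\sqrt N}.$$

(b) Let $M_v=\max\{|p_0|_v,\Delta_v\}$. We claim that every $y\in H$ satisfies
$$\log\frac{M_v}{|y|_v}\le\Big(\log\frac{\Delta_v}{|y|_v}\Big)_++\iota_v\log(2n).$$
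At a finite place, either $M_v=\Delta_v$ or $|y|_v=|p_0|_v=M_v$. At an infinite place, either $M_v\le2n\Delta_v$ or $|y|_v\ge M_v/2$. The claim holds in each case.

By (4.1) and $\delta_v\le|y|_v$,
$$\Big(\log\frac{\Delta_v}{|y|_v}\Big)_+\le\int_{\delta_v}^{\Delta_v}k(y)\frac{d\rho}\rho+c_0\iota_v .$$
Combine the last two inequalities, sum over $v$ using the product formula, and average over $y=a-b$ with $(a,b)\in A\times B$. Since $\langle f_A,f_B\rangle\le(\kappa_A+\kappa_B)/2$, we obtain
$$h\le\sum_vd_v\int_{\delta_v}^{\Delta_v}\frac{\kappa_A+\kappa_B}2\,\frac{d\rho}\rho+c_0+\log(2n).$$
Each interval in Lemma 4.4(ii) has measure $\log q$ for $d\rho/\rho$. Lemmas 4.3 and 4.4 therefore give
$$h\le\frac{780n^2E}{\sqrt N}+2\sum_{q^j\le2N}\frac{\log q}{q^j}+c_0+\log(2n).$$
Mertens' estimate and $n<N$ now yield (b). □

*Proof of Theorem 4.1.* We may assume that $s\le N$. For each $y\in H$, choose $\varepsilon_y\in\{0,\pm1\}^s$ with $1/y=\langle\varepsilon_y,\theta\rangle$. Choose $y_1,\dots,y_r$, with $r\le s$, whose vectors form a basis of the span of all the $\varepsilon_y$. Cramer's rule gives integers $Q\ne0$ and $Q_j(y)$, all of absolute value at most $s!$, such that
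$$\frac Qy=\sum_{j=1}^r\frac{Q_j(y)}{y_j}\qquad(y\in H). \tag{4.6}$$

Consider the $\mathbb Q$-algebra generated by the $p_i$ together with the inverses of the $p_i$, of the elements of $H$, and of the nonzero differences of elements of $H$. It is finitely generated, so by the Nullstellensatz it has a homomorphism onto a number field $F$. This map preserves $N$, the nonvanishing assumptions and (4.6). We may therefore assume that all $p_i$ lie in $F$.

Put $y_0=p_1$ and $M_v'=(n+1)^{\iota_v}M_v$, so that $|y_j|_v\le M_v'$ for $0\le j\le r$. The factor $T_v=(s\cdot s!)^{\iota_v}/|Q|_v$ is at least $1$ at every place. By (4.6),
$$\frac1{\delta_v}\le T_v\max_{0\le j\le r}\frac1{|y_j|_v}\le\frac{T_v}{M_v'}\prod_{j=0}^r\frac{M_v'}{|y_j|_v}.$$
Take logarithms and sum over $v$. The product formula gives
$$E\le c_0+\log(s\cdot s!)+r\big(h+\log(n+1)\big)\le s(h+5\log N). \tag{4.7}$$

Let $C$ be the constant of Proposition 4.2. If $Cn^2s>\sqrt N/2$, the theorem holds. Otherwise, part (b) and (4.7) give
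$$h\le\tfrac12(h+5\log N)+C\log N .$$
Hence $h\le(5+2C)\log N$, and $E\le(10+2C)s\log N$. Part (a) completes the proof. □

### 4.2 The length of formulas

We return to $p_i=w_i^2$ and take $p_0=1$.

**Theorem 4.5.** For every $w\in\mathbb R^n_{++}$, the variable $t$ occurs at least $c\sqrt N/(n^2\log N)$ times in any expression for $\bar t$. Consequently,
$$\frac{c\sqrt N}{n^2\log N}\le L(w)\le2n^2N,\qquad c\,N^{1/8}\le L(w)\le2N^3 .$$
In particular, for a sequence of weight vectors, the projectors over $\mathcal K_1^w$ and $\mathcal K_\infty^w$ have expressions of length polynomial in $n$ if and only if $N(w)$ is polynomially bounded in $n$.

*Proof.* Suppose that $t$ occurs $s$ times. By Lemmas 2.1 and 3.3, all the numbers $1/(1+p(S))$ are signed subset sums of the same $s$ real numbers. Theorem 4.1 gives the lower bound, and Proposition 3.2 gives the upper bound.

Every variable must occur, so $L(w)>n$. Since $\log N\le n$, we get $L(w)^4\ge n^3L(w)\ge c\sqrt N$. Also $n<N$ gives $2n^2N\le2N^3$. The last assertion follows from the remarks after Proposition 3.1. □

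For $w_i=i$ we have $N\le n^3+1$. For $w_i=1/i$, the subset sums of the numbers $q^{-2}$, with $q\le n$ prime, are all distinct, so $N\ge2^{\Omega(n/\log n)}$. This verifies the examples in the introduction.

The next result shows that the exponent of $N$ in the upper bound cannot be lowered.

**Theorem 4.6.** (i) For every $w\in\mathbb R^n_{++}$, all but finitely many $\lambda>0$ satisfy $L(\lambda w)\ge N(\lambda w)=N(w)$.

(ii) For every $n$ there is a nonzero polynomial $Z_n$ such that $L(w)=(n+2)2^{n-1}$ whenever $w\in\mathbb R^n_{++}$ and $Z_n(w)\ne0$. For these weights, (3.1) gives a shortest expression for $\bar t$.

*Proof.* If $r$ numbers are signed subset sums of fewer than $r$ numbers, then by Cramer's rule they satisfy a nontrivial integer relation with coefficients bounded by $r!$. There are finitely many such relations.

(i) The functions $\lambda\mapsto1/(1+\lambda^2\sigma)$, $\sigma\in\mathcal S([n])$, are linearly independent: one is constant and the others have distinct poles. Each of the relations above therefore holds for only finitely many $\lambda$. For all other $\lambda$, Lemmas 2.1 and 3.3 force at least $N$ occurrences of $t$.

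(ii) The $2^n$ rational functions $w\mapsto1/(1+p(S))$ are linearly independent, as one sees by restricting to a ray on which $N=2^n$. Let $Z_n$ be the product of the numerators of all their nontrivial integer combinations with coefficients bounded by $(2^n)!$.

If $Z_n(w)\ne0$, then $t$ must occur at least $2^n$ times. The slopes $w_i/(1+p(S))$ with $i\in S$ likewise force $x_i$ to occur at least $2^{n-1}$ times. The total equals the length of (3.1). □

### 4.3 Networks and programs

We now allow intermediate values to be reused. A *ReLU network* is a layered acyclic network in which each hidden neuron computes the positive part of an affine function of the inputs and of earlier layers. Its output is an affine function of the inputs and neurons.

**Corollary 4.7.** Let $w\in\mathbb R^n_{++}$. If a ReLU network with real parameters, $\ell\ge1$ hidden layers and $U$ hidden neurons computes $\bar t$, then
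$$\Big(1+\frac U\ell\Big)^\ell\ge\frac{c\sqrt N}{n^2\log N}.$$
Conversely, some network with $O(\log N)$ hidden layers and $O(nN)$ neurons computes $\bar t$.

*Proof.* Unfold the network into an expression. The variable $t$ occurs once for each path from its input to the output. With layer sizes $U_1,\dots,U_\ell$, there are at most $\prod_j(1+U_j)\le(1+U/\ell)^\ell$ such paths. Now apply Theorem 4.5.

For the converse, compute the $O(n^2)$ values $(z_i-z_j)_+$ once. Then evaluate the minima and maxima in (3.2) by balanced binary trees. □

Thus, whenever $N\ge2^{\Omega(n)}$, networks of polynomial size need $\Omega(n/\log n)$ layers.

A *program* is a sequence of instructions. Each instruction introduces a variable or a constant, or applies one of the five operations of Section 2 to earlier results. We require the multipliers $a$ to be real algebraic numbers. The *cost* is the number of instructions plus the sum of $h(1,a)$ over all multiplications. For rational multipliers, this charges essentially their bit length.

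**Theorem 4.8.** Let $w\in\mathbb R^n_{++}$ have algebraic entries, and put $b=h(1,w_1,\dots,w_n)$. The least cost $T(w)$ of a program for $\bar t$ satisfies
$$c\max\{b,\sqrt N/n^2\}\le T(w)\le CnN(b+\log N).$$
In particular, $T(w)$ and $N+b$ are bounded by fixed polynomials in each other.

*Proof.* The fractions in (3.2) equal $z_j+\varphi(z_j)/(1+\sigma)$. Computing each $\varphi(z_j)$ once gives a program with $O(nN)$ instructions. Its multipliers are $-1$, $1/w_i$, $p_i$ and $1/(1+\sigma)$, all of height at most $2b+\log(n+1)$. This proves the upper bound.

Now take a program with $r$ instructions and cost $T$. Let $F$ contain its multipliers and the weights. Put
$$\Omega_v=2^{r\iota_v}\prod_a\max\{1,|a|_v\},$$
where the product runs over the multiplications. Then $\sum_vd_v\log\Omega_v\le T$. By induction on the instructions, every coefficient of a variable in the sets $\mathcal A(f)$ of Lemma 2.1 has $v$-absolute value at most $\Omega_v$.

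Lemma 3.3 with $S=[n]$ shows that the vector $(1,w)/(1+p([n]))$ consists of such coefficients. Hence $b\le T$. The same lemma gives $|1/y|_v\le\Omega_v$ for all $y\in H$, so
$$1/\delta_v\le\Omega_v\max\{1,|1/p_1|_v\}.$$
Therefore $E\le c_0+T+h(1,p_1)\le2+T+2b\le5T$, and Proposition 4.2(a) gives $\sqrt N\le Cn^2T$. The last assertion follows because $T>n$. □

## 5 Conclusions

For every positive real weight vector, the number of subset sums of the squared weights determines, up to a polynomial, the length of the shortest exact piecewise linear formula for the projectors over $\mathcal K_1^w$ and $\mathcal K_\infty^w$. For generic weights, no formula for $\bar t$ is shorter than the one that lists all index sets, although sorting evaluates the same function in $O(n\log n)$ operations.

Two questions remain. We do not know whether $\sqrt N$ can be replaced by $N$ in Theorem 4.5 for all weights, at the price of a polynomial factor in $n$. We also prove no superpolynomial bound on the number of neurons when both the depth and the real parameters are unrestricted, so the question of [13] is not settled here in that form. All our bounds concern exact representation, not approximation.
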